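# A Sharp Threshold for Fixed-Order Graph Convolutions on Power-Law Dense-Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a convolution in the adjacency matrix with $K$ taps can classify nodes in the dense-sparse graph model of Ruiz, Huang and Villar. We take two communities, one Gaussian feature and degree function $(1+|u|)^{-\alpha}$, $\alpha>1$. The graph grows with $K$ fixed, in the regime where a typical node has bounded degree. A two-layer nonlinear graph neural network (GNN) attains the error of an oracle that knows the labels of a node's neighbors. Linear convolutions approach this error as $K\to\infty$ if and only if $\alpha\le2$. For $\alpha>2$ their excess error is bounded below uniformly in $K$, even if the taps are fitted to all the labels. For $\alpha=2$, the exponent in the original experiments, it is of order $(\log K)^{-1/2}$. For $\alpha<2$ it is an explicit power of $K$, up to a logarithmic factor.

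## 1. Introduction

Much of the theory of GNNs is obtained by studying their linear part, the graph convolution. Ruiz, Huang and Villar [1] follow this route to explain why GNNs can outperform spectral embeddings (SEs) on sparse graphs. They introduce the dense-sparse graph model (DSGM), and show that under nondegeneracy conditions a convolution with $N$ taps represents any signal on $N$ nodes [1, Thm. 2]. They also observe empirically that a few taps tend to approximate the communities well. The natural improvement of their theorem would be a guarantee with a number of taps that depends only on the desired accuracy.

In this paper, we find when such a guarantee holds on two-community DSGMs with power-law degree function, and how many taps it costs. We work with the unnormalized adjacency matrix, a scalar Gaussian feature, and graphs whose typical node has bounded degree. The benchmark is an oracle error, which a two-layer nonlinear GNN attains (Thm. 1). For every fixed $K$, we prove a lower bound on the large-graph excess error of all $K$-tap convolutions (Thm. 2). We then construct convolutions that match it, up to a logarithmic factor when $\alpha<2$ (Thm. 3).

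The answer changes at tail exponent $\alpha=2$. Below it, polynomially many taps in $1/\varepsilon$ give excess error $\varepsilon$. Above it, no fixed number of taps does once $\varepsilon$ is small. The kernel simulated in [1] lies exactly at the threshold, where $\exp(\Theta(\varepsilon^{-2}))$ taps are necessary and sufficient (Sec. 4).

**Related work.** Wang and Zhang [2] prove a universality theorem for linear spectral GNNs similar to that of [1]. In the other direction, [3] separates GNNs from models with linear propagation in expressive power, and [4] proves a regression error floor for polynomial filters on a lattice, caused by a repeated eigenvalue.

The closest statistical results concern the contextual stochastic block model. Wei et al. [5] compare linear and nonlinear propagation over one hop, and find a significant difference only for very informative features. Locally optimal message passing and its dependence on depth are studied in [6, 7]. Our GNN uses the saturating aggregation of these works. For linear propagation, [8] proves recovery guarantees, [9] finds the class separation rate at fixed depth, and [10] predicts by statistical physics methods that deep convolutions can come close to the Bayes error. To our knowledge, no earlier work gives matching bounds in $K$ on the excess error of the best $K$-tap classifier under power-law degrees, or identifies this threshold.

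Our tools come from random matrix theory. We use the Fock space description of matrices with a variance profile [11], moment expansions over trees as in [12], and the vector Dyson equation [13]. Singularities of its solution at the origin are classified for block profiles in [14].

## 2. Preliminary Definitions

A score is a graph signal $\mathbf s\in\mathbb R^N$. Given labels $y_i\in\{\pm1\}$, its error is
$$\operatorname{err}(\mathbf s)=N^{-1}\#\{i:\operatorname{sgn}(s_i)\ne y_i\},\qquad \operatorname{sgn}(0)=1 .$$

### 2.1 The Dense-Sparse Graph Model

Fix $\alpha>1$, $\mu>0$, $L>0$ and distinct $p,q\in(0,1)$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on these five numbers. Put
$$\theta(u)=(1+|u|)^{-\alpha},\quad \vartheta=\int_{\mathbb R}\theta,\quad a=\frac{p+q}2,\quad b=\frac{p-q}2,\quad \ell=\log\frac pq .$$

**Definition 1** (Power-law DSGM; cf. [1, Defs. 2 and 3]). Let $N$ be even and $\gamma>0$. Node $i$ has position $u_i=(i-\frac{N+1}2)\gamma$, label $y_i=\operatorname{sgn}(u_i)$ and feature $x_i\sim\mathcal N(\mu y_i,1)$. The symmetric adjacency matrix $\mathbf A$ has entries $A_{ij}\sim\mathrm{Ber}(W(u_i,u_j))$ for $i\le j$, where
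$$W(u,v)=\theta(u)\theta(v)\big(a+b\operatorname{sgn}(u)\operatorname{sgn}(v)\big).$$
All these variables are independent.

Throughout, large-graph limits are taken as
$$\gamma\to0,\qquad N\gamma^{1+1/\alpha}\to2L. \tag{1}$$
The graph then has order $N^{2\alpha/(\alpha+1)}$ edges. A typical node has bounded degree, and its neighbors are *hubs*, that is, nodes at positions of order one.

**Definition 2** (Oracle error). Let $Y$ be a uniform sign. Independently, let $U$ be uniform on $(0,L)$ and $D\sim\mathrm{Poisson}(a\vartheta U^{-\alpha})$. Given these, draw independently $X\sim\mathcal N(\mu Y,1)$ and signs $Y_1,\dots,Y_D$, each equal to $Y$ with probability $p/(p+q)$. Set
$$Z=2\mu X+\ell\sum_{k\le D}Y_k,\qquad R^\star=\mathbb P(\operatorname{sgn}Z\ne Y).$$

Since $Z$ is the log-likelihood ratio, $R^\star$ is the Bayes error for classifying a typical node from its feature and the true labels of its neighbors.

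### 2.2 Graph Convolutions and Spectral Embeddings

Let $\lambda_1,\lambda_2$ be the two eigenvalues of $\mathbf A$ of largest modulus, with eigenvectors $\mathbf v_1,\mathbf v_2$. Define
$$\mathcal E_K=\min_{h_0,\dots,h_{K-1},\,c_1,c_2}\operatorname{err}\Big(\sum_{k=0}^{K-1}h_k\mathbf A^k\mathbf x+c_1\mathbf v_1+c_2\mathbf v_2\Big). \tag{2}$$
Taking $c_1=c_2=0$ gives the graph convolutions of [1, Thm. 2]. Taking $K=1$ gives the feature-aware SE of order two with a linear classifier. The coefficients are unbounded and may depend on the graph, the features and all the labels. A lower bound on $\mathcal E_K$ therefore holds for every training procedure.

## 3. Main Results

We first show that $R^\star$ is the right benchmark. We then bound $\mathcal E_K-R^\star$ from below and from above.

### 3.1 A Nonlinear GNN Attains the Oracle Error

**Theorem 1** (Benchmark). *In the limit (1), both*
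$$\inf_{h\in\mathbb R,\ \mathbf w\in\mathbb R^N}\operatorname{err}(h\mathbf x+\mathbf A\mathbf w)\qquad\text{and}\qquad\operatorname{err}\big(2\mu\mathbf x+|\ell|\,\mathbf A\tanh(\mathbf A\mathbf x)\big)$$
*converge to $R^\star$ in probability.*

*Proof.* See Sec. 5.3.

The infimum includes convolutions of every order. The second score is a two-layer GNN with one hidden channel and a skip connection. Thus $\mathcal E_K-R^\star$ measures the cost of removing the nonlinearity.

### 3.2 Limitations of Graph Convolutions

Put $\beta=1/(2\alpha-1)$ and
$$\Lambda(K)=1+\int_{1/K}^1\lambda^{-3\beta}\,d\lambda,\qquad \Delta(K)=\Lambda(K)^{-(1-1/\alpha)} .$$
For $K\ge2$,
$$\Delta(K)\asymp\begin{cases}K^{-\frac{2(2-\alpha)(\alpha-1)}{\alpha(2\alpha-1)}},&1<\alpha<2,\\ (\log K)^{-1/2},&\alpha=2,\\ 1,&\alpha>2.\end{cases}$$

**Theorem 2** (Lower bound). *There is $c>0$ such that, for every fixed $K\ge1$, in the limit (1),*
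$$\mathbb P\big(\mathcal E_K\ge R^\star+c\,\Delta(K)\big)\to1 .$$

*Proof.* See Sec. 5.5.

The case $K=1$ shows that the order-two SE with a linear classifier is suboptimal for every $\alpha$. For $\alpha>2$, a single positive gap holds for all $K$.

The oracle gives each neighboring hub one vote, whereas the leading eigenvectors weight a hub at $u$ by $\theta(u)$. A linear filter must undo this weighting with the rest of the spectrum, which also passes feature noise. We show that the degree-weighted spectral density of $\sqrt\gamma\,\mathbf A$ behaves like $|\lambda|^{-\beta}$ near zero. The available signal-to-noise ratio is governed by the integral of the cube of this density over the frequencies $|\lambda|\gtrsim1/K$ that $K$ taps resolve. This integral is of order $\Lambda(K)$, which diverges exactly when $\alpha\le2$.

### 3.3 Convolutions That Match the Lower Bound

Let $\chi(\mathbf A)=(\mathbf I-\mathbf A/\lambda_1)(\mathbf I-\mathbf A/\lambda_2)$.

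**Theorem 3** (Upper bound). *Let $1<\alpha\le2$. There is $C$ such that, for every sufficiently large fixed $K$, some deterministic polynomial $f$ of degree at most $K-4$ has the following property. In the limit (1), the error of the $K$-tap convolution*
$$2\mu\mathbf x+\ell\,\mathbf A\,\chi(\mathbf A)f(\sqrt\gamma\,\mathbf A)\mathbf x \tag{3}$$
*converges in probability to a constant that is at most $R^\star+C\Delta(K/\log K)$.*

*Proof.* See Sec. 5.6.

The factor $\chi(\mathbf A)$ removes the two eigenvectors on which the SE is built, and $f$ is concentrated near frequency zero. So the second term of (3) recovers the labels of the hubs from the bulk of the spectrum alone. This gives a precise form to the suggestion in [1] that sparse graphs carry community information beyond their leading eigenvectors.

## 4. Examples

Let $K(\varepsilon)$ be the least $K$ for which $\mathbb P(\mathcal E_K\le R^\star+\varepsilon)\to1$. For small $\varepsilon$, Thms. 2 and 3 give the following.

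| $\alpha$ | Order of the number of edges | $K(\varepsilon)$ |
|---|---|---|
| $3/2$ | $N^{6/5}$ | between $c\varepsilon^{-6}$ and $C\varepsilon^{-6}\log(1/\varepsilon)$ |
| $2$ | $N^{4/3}$ | $\exp(\Theta(\varepsilon^{-2}))$ |
| $3$ | $N^{3/2}$ | $\infty$ |

The GNN of Thm. 1 has vanishing excess error in all three rows. The middle row is the kernel of [1, Sec. 4.1], whose sparse experiment has $N\gamma^{3/2}=1$, in line with (1). Our constants are not explicit, so we make no numerical prediction at that graph size. We do not treat the normalized adjacency matrix, or $K$ growing with $N$ at a prescribed rate.

## 5. Appendix

Write $n=1/\gamma$, $\theta_i=\theta(u_i)$, $\boldsymbol\theta=(\theta_i)$ and $\mathbf e=(\theta_iy_i)$. Then $N\asymp n^{1+1/\alpha}$ and $\boldsymbol\theta\perp\mathbf e$. Put
$$\mathbf P=\mathbb E\mathbf A=a\,\boldsymbol\theta\boldsymbol\theta^\top+b\,\mathbf e\mathbf e^\top,\qquad \mathbf H=(\mathbf A-\mathbf P)/\sqrt n .$$
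Let $J$ be a random node with law $\pi_j=\theta_j/\sum_i\theta_i$. We write $\rho(f)=\int f\,d\rho$, and often use $0<\beta<1$ and $2\alpha\beta=1+\beta$.

### 5.1 Reduction to the Hubs

Let $Q$ be a law of a pair $(y,w)$ in which $y$ is a uniform sign. In Def. 2, attach to each $Y_k$ an independent message $w_k\sim Q(\cdot\mid y=Y_k)$. Let $R(h,Q)$ be the probability that $\operatorname{sgn}(hX+\sum_kw_k)\ne Y$. Since $Z$ is still the log-likelihood ratio given the messages,
$$R(h,Q)-R^\star=\mathbb E\Big[\tanh(|Z|/2)\,\mathbf 1\big\{\operatorname{sgn}(hX+\textstyle\sum_kw_k)\ne\operatorname{sgn}Z\big\}\Big]. \tag{4}$$
For a vector $\mathbf w$, let $Q_{\mathbf w}$ be the law of $(y_J,w_J)$, and put
$$d(\mathbf w)=\sum_j\pi_j\min\{1,(w_j-y_j)^2\}.$$

**Lemma 1.** *(a) $\sup_{h,\mathbf w}|\operatorname{err}(h\mathbf x+\mathbf A\mathbf w)-R(h,Q_{\mathbf w})|\to0$ in probability.*

*(b) For all $h$ and $\mathbf w$, $R(h,Q_{\mathbf w})-R^\star\ge c\inf_{t\in\mathbb R}d(t\mathbf w)$.*

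*Proof.* (a) For a uniformly random node $i$, the sum $\sum_jP_{ij}$ converges in law to $a\vartheta U^{-\alpha}$, and $\max_jP_{ij}\to0$ in probability. By Poisson approximation, the label, feature and neighbor set of $i$ are within $o(1)$ in total variation of $(Y,X,\{J_1,\dots,J_D\})$, where $J_k\sim\pi(\cdot\mid y_j=Y_k)$. Hence the expected error is $R(h,Q_{\mathbf w})+o(1)$, uniformly over deterministic $(h,\mathbf w)$.

Let $\mathcal V_0=\{j:|u_j|\le\log n\}$. Then $\pi(\mathcal V_0)\to1$ and $|\mathcal V_0|\log N=o(N)$. The expected fraction of nodes that lie in $\mathcal V_0$ or have a neighbor outside it is $o(1)$. We may therefore take $\mathbf w$ supported on $\mathcal V_0$, and count errors only outside $\mathcal V_0$.

The triples $(y_i,x_i,(A_{ij})_{j\in\mathcal V_0})$, $i\notin\mathcal V_0$, are independent. The classifiers are half-spaces in dimension $|\mathcal V_0|+1$, so they produce at most $(eN)^{|\mathcal V_0|+1}$ sign patterns. Symmetrization and Hoeffding's inequality, neither of which needs identical distributions, bound the expected uniform deviation by $C(|\mathcal V_0|\log N/N)^{1/2}=o(1)$.

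(b) Restrict (4) to the event $D=1$, which has positive probability. Given $(Y_1,w_1)$, the density of $X$ is bounded below on compact sets, and $Z$ changes sign at $X=-\ell Y_1/(2\mu)$. If $h\le0$, the two rules disagree on at least one of the two half-lines ending at this point, which costs at least $c$. If $h>0$, they disagree between this point and $-w_1/h$. This costs at least $c\min\{1,(tw_1-Y_1)^2\}$ with $t=2\mu/(\ell h)$. ∎

### 5.2 The Limit of a Graph Convolution

Let $s=W(1-W)$, and let $S$ be the integral operator with kernel $s$. Note that
$$c\,\theta(u)\theta(v)\le s(u,v)\le\theta(u)\theta(v).$$
For $u\in\mathbb R$, set $t_0=u$ and
$$\mathcal F_u=\bigoplus_{k\ge0}L^2\big(\mathbb R^k,\ s(t_0,t_1)\cdots s(t_{k-1},t_k)\,dt_1\cdots dt_k\big).$$
Let $\Omega$ be the constant $1$ at level $k=0$. With $\phi_{-1}=0$, define
$$[T\phi]_k=\phi_{k-1}(t_1,\dots,t_{k-1})+\int s(t_k,v)\,\phi_{k+1}(t_1,\dots,t_k,v)\,dv .$$
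The two terms are adjoint operators of norm at most $\sqrt\vartheta$. So $T$ is self-adjoint, with spectrum in $I=[-\varrho,\varrho]$, where $\varrho=2\sqrt\vartheta$. Its spectral measure $\rho_u$ at $\Omega$ is symmetric, and $\rho_{-u}=\rho_u$. For $k\ge1$ put
$$m_u(z)=\int\frac{d\rho_u(\lambda)}{\lambda-z},\qquad \nu_k=\int\theta(u)^k\rho_u\,du,\qquad M_k=\int\theta(u)^km_u\,du .$$

The complement of $\Omega$ is the direct integral of the spaces $\mathcal F_v$ against $s(u,v)\,dv$. The Schur complement formula therefore gives the Dyson equation
$$-1/m_u=z+(Sm)_u=z+a\theta(u)M_1-a'\theta(u)^2M_2,\qquad a'=a^2+b^2, \tag{5}$$
and, by iteration,
$$[(T-z)^{-1}\Omega]_k=(-1)^km_um_{t_1}\cdots m_{t_k}. \tag{6}$$

**Lemma 2.** *Let $f,\psi$ be real polynomials and $\mathbf w=f(\mathbf H)\mathbf x+\psi(\mathbf H)\mathbf e$. The law of $(u_J,w_J)$ given $(\mathbf A,\mathbf x)$ converges weakly in probability. In the limit, $u$ has density $\theta/\vartheta$. Given $u$, the variable $w$ is Gaussian with mean $\operatorname{sgn}(u)\bar w(u)$ and variance $\sigma^2(u)$, where*
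$$\bar w(u)=\mu\rho_u(f)+\theta(u)\rho_u(\psi),$$
$$\sigma^2(u)=\rho_u(f^2)+\sum_{k\ge1}\big\|\mu[f(T)\Omega]_k+\theta(t_k)[\psi(T)\Omega]_k\big\|^2 .$$
*Moreover, $\gamma\langle\boldsymbol\theta,\mathbf w\rangle\to0$ and $\gamma\langle\mathbf e,\mathbf w\rangle\to\mu\nu_1(f)+\nu_2(\psi)$ in probability.*

*Proof.* Let $f_l,\psi_l$ be the coefficients of $f,\psi$. Then $w_j$ is the sum, over walks $j=i_0,\dots,i_l$, of
$$H_{i_0i_1}\cdots H_{i_{l-1}i_l}\,(f_lx_{i_l}+\psi_le_{i_l}).$$
Expand $\mathbb Ew_j^r$ over $r$-tuples of walks. Up to relabeling the non-root nodes, there are finitely many shapes. A shape contributes only if each edge is traversed at least twice. If it has $k$ non-root nodes, it has at least $k$ edges, so its total number of steps is $l'\ge2k$.

We have $\mathbb E|H_{ii'}|^d\le n^{-d/2}\theta_i\theta_{i'}$ for $d\ge2$, and $\sum_i\theta_i=O(n)$. So the shape contributes $O(n^{k-l'/2})$, uniformly in $j$. Thus all moments are bounded, and only trees with each edge traversed exactly twice survive. If $u_j\to u\ne0$, their sums converge to integrals with one factor $s$ per edge.

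In such a tree, a walk traverses the path from the root to its endpoint once, and its other edges twice. If the walk is not closed, the first edge of this path is shared with exactly one other walk. No third walk crosses that edge, so these two share the whole path and the endpoint. The walks thus split into closed singletons and pairs, on subtrees that meet only at the root.

Each step of a walk either visits a node new to that walk or returns to the parent. These are the two terms of $T$. Hence the walks of length $l$ whose path has positions $t_1,\dots,t_k$ have total weight $[T^l\Omega]_k$, apart from the path edges. A singleton therefore contributes $\rho_u(f)x_j+\rho_u(\psi)e_j$. Averaging over the feature at its endpoint, a pair contributes
$$\sum_{k\ge1}\Big(\|[f(T)\Omega]_k\|^2+\big\|\mu[f(T)\Omega]_k+\theta(t_k)[\psi(T)\Omega]_k\big\|^2\Big).$$
By Wick's formula, the limiting moments are those of the singleton variable plus an independent centered Gaussian with this variance. Since $\rho_u(f)^2+\sum_{k\ge1}\|[f(T)\Omega]_k\|^2=\rho_u(f^2)$, this is the stated law.

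For two distinct roots, a shape connecting them has at least $k+1$ edges and vanishes in the limit. So mixed moments factor asymptotically. The weights $\pi_j$ are tight in position and $\max_j\pi_j\to0$. Dominated convergence and Chebyshev's inequality now give convergence of $\pi$-averages of bounded continuous functions, and of the two inner products. ∎

We next pass from $\mathbf H$ to $\mathbf A$. For $z\notin I$ in a bounded set, some rotation gives all the numbers $\lambda-z$, $\lambda\in I$, real part at least $\operatorname{dist}(z,I)$. Hence
$$|M_2(z)|\ge c\operatorname{dist}(z,I),\qquad |M_1(z)|\le C/\operatorname{dist}(z,I). \tag{7}$$
For $f$ analytic near $I$, we can thus define
$$(\mathcal Cf)(\lambda)=-\frac{\mu}{2\pi i}\oint\frac{M_1(z)}{M_2(z)}\,\frac{f(z)}{z-\lambda}\,dz,\qquad\lambda\in I, \tag{8}$$
with a counterclockwise contour around $I$. If $f$ is a polynomial, $\mathcal Cf$ is the polynomial part at infinity of $-\mu fM_1/M_2$.

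We use the following bound [15, Cor. 3.12 and Rem. 3.13]. A symmetric $N\times N$ matrix with independent centered entries bounded by one, and with row variance sums at most $\sigma^2$, has norm exceeding $C\sigma+t$ with probability at most $Ne^{-t^2/C}$. It gives $\|\mathbf H\|=O_P(1)$.

The two nonzero eigenvalues of $\mathbf P$ have modulus of order $n$. By Weyl's inequality, so do $\lambda_1,\lambda_2$ with probability tending to one. Let $\mathcal U=\operatorname{span}(\mathbf v_1,\mathbf v_2)$. By the Davis–Kahan theorem, the projections $\tilde{\boldsymbol\theta},\tilde{\mathbf e}$ of $\boldsymbol\theta,\mathbf e$ onto $\mathcal U$ are within $O_P(1)$ of $\boldsymbol\theta,\mathbf e$, whose norms are of order $\sqrt n$. So, with probability tending to one, each coset $f(\mathbf A/\sqrt n)\mathbf x+\mathcal U$ contains a unique vector $\boldsymbol\xi(f)$ orthogonal to $\boldsymbol\theta$ and $\mathbf e$.

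**Lemma 3.** *For a fixed polynomial $f$, the three vectors*
$$\boldsymbol\xi(f),\qquad f(\mathbf H)\mathbf x+(\mathcal Cf)(\mathbf H)\mathbf e,\qquad\chi(\mathbf A)f(\mathbf A/\sqrt n)\mathbf x$$
*are within $o_P(\sqrt n)$ of each other in Euclidean norm. Since $\pi_j\le C/n$, each has the limit law of Lemma 2 with $\psi=\mathcal Cf$.*

*Proof.* Let $\psi^{(k)}=\mathcal C(z^k)$ and $\boldsymbol\zeta_k=\mathbf H^k\mathbf x+\psi^{(k)}(\mathbf H)\mathbf e$. The polynomials $\psi^{(0)}$ and $\psi^{(k+1)}-z\psi^{(k)}$ are constants. Also $\mu z^kM_1+\psi^{(k)}M_2=O(z^{-2})$ at infinity. The vanishing of the $z^{-1}$ coefficient says that $\mu\nu_1(z^k)+\nu_2(\psi^{(k)})=0$.

By Lemma 2, $\boldsymbol\zeta_k$ therefore has inner products $o_P(n)$ with $\boldsymbol\theta$ and $\mathbf e$. To prove $\boldsymbol\xi(z^k)=\boldsymbol\zeta_k+o_P(\sqrt n)$, it thus suffices to find any vector of the coset within $o_P(\sqrt n)$ of $\boldsymbol\zeta_k$. For $k=0$, take $\mathbf x+\psi^{(0)}\tilde{\mathbf e}$. For the step from $k$ to $k+1$, take
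$$\mathbf A\boldsymbol\xi(z^k)/\sqrt n+(\psi^{(k+1)}-z\psi^{(k)})\tilde{\mathbf e}.$$
Its first term equals $\mathbf H\boldsymbol\xi(z^k)$, because $\mathbf P\boldsymbol\xi(z^k)=0$. Linearity gives the claim for the first two vectors.

Since $\chi(\mathbf A)$ annihilates $\mathcal U$, the third vector is $\chi(\mathbf A)\boldsymbol\xi$, where $\boldsymbol\xi=\boldsymbol\xi(f)$. We have
$$\chi(\mathbf A)\boldsymbol\xi-\boldsymbol\xi=\frac{\mathbf A-(\lambda_1+\lambda_2)\mathbf I}{\lambda_1\lambda_2}\,\sqrt n\,\mathbf H\boldsymbol\xi .$$
As $\|\boldsymbol\xi\|=O_P(\sqrt N)$, this has norm $O_P(\sqrt{N/n})=o_P(\sqrt n)$. ∎

### 5.3 Proof of Theorem 1

By Lemma 1(a) and (4), the infimum is at least $R^\star-o_P(1)$. By Lemma 2,
$$\gamma(\mathbf A\mathbf x)_J=\gamma(\mathbf P\mathbf x)_J+\sqrt\gamma\,(\mathbf H\mathbf x)_J=b\mu\vartheta\,\theta_Jy_J+o_P(1).$$
The variable $1/\theta_J$ is tight, and $b$ has the sign of $\ell$. So $\mathbf w=|\ell|\tanh(\mathbf A\mathbf x)$ satisfies $w_J-\ell y_J\to0$ in probability. Because $X$ has a density, $R(2\mu,Q)$ is weakly continuous in $Q$. Hence $R(2\mu,Q_{\mathbf w})\to R^\star$, and Lemma 1(a) completes the proof. ∎

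### 5.4 The Spectrum Near Zero

Let $\mathbb D=\{z:\operatorname{Im}z>0,\ |z|\le\varrho+2\}$.

**Lemma 4.** *There is $\eta_0\in(0,1)$ such that:*

*(a) $|M_1(z)|\le C|z|^{-\beta}$ on $\mathbb D$.*

*(b) $\operatorname{Im}M_1(z)\ge c|z|^{-\beta}$ for $z\in\mathbb D$ with $|z|\le\eta_0$.*

*(c) $|\rho_u(f)|+|\rho_u(\mathcal Cf)|\le C\nu_1(|f|)$ for all $|u|\le1$ and all real polynomials $f$.*

The constant in (c) does not depend on the degree of $f$. This is what makes Thm. 2 uniform in $K$.

*Proof.* We start from the $L^2$ bound used in [13]. The imaginary part of (5) gives
$$\operatorname{Im}m_u\asymp|m_u|^2\big(\operatorname{Im}z+\theta(u)\operatorname{Im}M_1\big). \tag{9}$$
Multiply by $\theta(u)$, integrate, and divide by $\operatorname{Im}M_1$. Together with Cauchy–Schwarz, this yields
$$\int\theta(u)^2|m_u|^2du\le C,\qquad |M_2|+|M_3|\le C. \tag{10}$$

(a) Let $B=1+|M_1|$. By (5), $|1/m_u+z|\le C_0\theta(u)B$ for a constant $C_0$. Set $t=(2C_0B/|z|)^{1/\alpha}\ge c$. Then $|m_u|\le2/|z|$ for $|u|>t$. Using (10) on $|u|\le t$,
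$$B\le C\sqrt t+Ct^{1-\alpha}/|z|\le C\sqrt t+Ct/B .$$
Hence $B^2\le Ct$, that is, $B^{2\alpha-1}\le C/|z|$.

(b) Let $z\to0$ along a sequence with $z/|z|\to\zeta$ and $|z|^\beta M_1\to M$. By (a) and compactness, it suffices to show that $M$ is not real. Put $k_z(r)=|z|^{-\beta}\theta(u)m_u$, where $u=|z|^{-2\beta}r$. Then $\int k_z=|z|^\beta M_1$, and $\int|k_z|^2\le C$ by (10). By (5), uniformly in $r$,
$$-1/k_z(r)=\frac z{|z|}\big(|z|^{2\beta}+|r|\big)^\alpha+a|z|^\beta M_1+O(|z|^\beta).$$
In particular $|k_z(r)|\le2|r|^{-\alpha}$ for large $|r|$. Vitali's theorem gives
$$M=-\int_{\mathbb R}\frac{dr}{\zeta|r|^\alpha+aM},$$
and the integrand is square integrable by Fatou's lemma.

Suppose $M$ is real. Taking imaginary parts shows that $\zeta$ is real. Square integrability then prevents the denominator from vanishing. So $M\ne0$, and the denominator has the sign of $M$ everywhere. The two sides have opposite signs, a contradiction.

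(c) Let $F_u=m_uM_1/M_2$. We claim that, on $\mathbb D$ and for $|u|\le1$,
$$\operatorname{Im}m_u+|\operatorname{Im}F_u|\le C\operatorname{Im}M_1,\qquad|F_u|\le C|z|^{-\beta}. \tag{11}$$

First let $|z|\le\eta_0$, decreasing $\eta_0$ as needed. By (5), (10) and (b), $|m_u|\le C|z|^\beta$. Multiplying (5) by $\theta(u)m_u$ and integrating gives
$$M_2(aM_1-a'M_3)=-\vartheta-zM_1 .$$
So $|M_2|\ge c|z|^\beta$ by (a). Hence $|F_u|\le C|z|^{-\beta}$, and (11) follows from (b).

Now let $|z|\ge\eta_0$. Here $M_1$ and $M_2$ are bounded. By (5), $1/m_u$ is bounded and uniformly Lipschitz in $u$, and $|m_u|\le2/\eta_0$ outside a fixed bounded set of $u$. On that set, (10) gives
$$\int_0^1\big(|m_u|^{-1}+Cr\big)^{-2}dr\le C,$$
which bounds $|m_u|$. Thus $|m_u|\asymp1$ for all $u\in\mathbb R$. By (9), $\operatorname{Im}M_2\asymp\operatorname{Im}z+\operatorname{Im}M_1$, and so
$$\operatorname{Im}m_u\le C\operatorname{Im}M_2\le C\operatorname{Im}M_1 .$$

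If $\operatorname{Im}M_2$ is below a small constant, then $|\operatorname{Re}m_u|\ge c$ for all $u$. By continuity, $\operatorname{Re}m_u$ then has constant sign, so $|\operatorname{Re}M_2|\ge c$. In either case $|M_2|\ge c$. Each of $m_u$, $M_1$ and $1/M_2$ is therefore bounded, with imaginary part $O(\operatorname{Im}M_1)$. The same holds for their product, which proves (11).

Stieltjes inversion gives $\rho_u\le C\nu_1$. Since $\mathcal Cf=-\mu fM_1/M_2+O(1/z)$ and $m_u=O(1/z)$ at infinity,
$$\rho_u(\mathcal Cf)=-\frac1{2\pi i}\oint(\mathcal Cf)\,m_u\,dz=\frac\mu{2\pi i}\oint fF_u\,dz .$$
By (7), we may use the boundary of $[-\varrho-1,\varrho+1]\times[-\eta,\eta]$ as the contour. As $\eta\to0$, the vertical sides contribute $o(1)$, and replacing $f(\lambda\pm i\eta)$ by $f(\lambda)$ costs $O(\eta^{1-\beta})$. By (11),
$$|\rho_u(\mathcal Cf)|\le C\limsup_{\eta\to0}\int_{-\varrho-1}^{\varrho+1}|f(\lambda)|\operatorname{Im}M_1(\lambda+i\eta)\,d\lambda\le C\nu_1(|f|).\qquad∎$$

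By (a) and (b), $\nu_1$ has a density that is at most $C|\lambda|^{-\beta}$ everywhere and at least $c|\lambda|^{-\beta}$ on $[-\eta_0,\eta_0]$. Also $|1/m_u|\le C(|z|+\theta(u)|z|^{-\beta})$ on $\mathbb D$. Inserting this in (9) and letting $\operatorname{Im}z\to0$ gives, for every $u$,
$$\theta(u)\,d\rho_u(\lambda)\ge c\,|\lambda|^{2\beta}\Big(\frac{\theta(u)}{\theta(u)+|\lambda|^{1+\beta}}\Big)^2d\nu_1(\lambda). \tag{12}$$

### 5.5 Proof of Theorem 2

The main step is a bias–variance inequality in the limit model.

**Lemma 5.** *Let $f$ be a real polynomial of degree at most $K$. Let $\bar w=\mu\rho_u(f)+\theta(u)\rho_u(\mathcal Cf)$ and $c_2\in\mathbb R$. Then*
$$\mathcal D:=\int_0^\infty\theta(u)\min\big\{1,\ (\bar w(u)+c_2\theta(u)-1)^2+\rho_u(f^2)\big\}\,du\ \ge\ c\,\Delta(K).$$

*Proof.* Put $t=\Lambda(K)^{1/\alpha}\ge1$, so that $\Delta(K)=t^{1-\alpha}$. Suppose that $\mathcal D\le\delta t^{1-\alpha}$. We reach a contradiction when $\delta$ is a small enough constant.

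*Step 1: small noise bounds a weighted norm of $f$.* Let $\mathcal G=\{u\ge0:\rho_u(f^2)\le1\}$. For $1\le r\le t$,
$$|[0,r]\setminus\mathcal G|\le(1+r)^\alpha\mathcal D\le2^\alpha\delta r\le r/2 .$$
Given $\lambda\in I\setminus\{0\}$, choose $r=\min\{t,(\varrho/|\lambda|)^{2\beta}\}$. On $[0,r]$ we have $\theta(u)\ge(2r)^{-\alpha}\ge c|\lambda|^{1+\beta}$. So the weight on the right of (12) has integral at least $cr|\lambda|^{2\beta}$ over $u\in\mathcal G$. By Fubini's theorem,
$$\mathcal D\ge\int_{\mathcal G}\theta(u)\rho_u(f^2)\,du\ge c\,\nu_1(f^2\omega),\qquad\omega(\lambda)=\min\{1,t|\lambda|^{2\beta}\}. \tag{13}$$

*Step 2: $f$ cannot concentrate below frequency $1/K$.* This is a Remez-type inequality. The trigonometric polynomial $f(\eta_0\sin\varphi)\cos\varphi$ has degree at most $K+1$. It is reproduced by convolution with a de la Vallée Poussin kernel $V$, which satisfies $|V(\varphi)|\le CK(1+K|\varphi|)^{-2}$ on $[-\pi,\pi]$. For $|\varphi_0|\le1/K$, it follows that
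$$|V(\varphi-\varphi_0)|\le CK^{1-\beta}|\sin\varphi|^{-\beta}.$$
Changing variables and using the lower bound on the density of $\nu_1$, we get $|f(\lambda)|\le CK^{1-\beta}\nu_1(|f|)$ for $|\lambda|\le c/K$. By the upper bound on the density, for a small constant $c_0$,
$$\int_{|\lambda|\le c_0/K}|f|\,d\nu_1\le Cc_0^{1-\beta}\nu_1(|f|)\le\tfrac12\nu_1(|f|).$$

*Step 3: the bias cannot be corrected.* By Step 2, Cauchy–Schwarz and (13),
$$\nu_1(|f|)^2\le4\,\nu_1(f^2\omega)\int_{|\lambda|>c_0/K}\frac{d\nu_1}\omega\le C\mathcal D\Big(1+\frac{\Lambda(K)}t\Big)\le C\delta .$$
Lemma 4(c) gives $|\bar w|\le C\sqrt\delta$ on $[0,1]$. Therefore
$$\delta\ge\mathcal D\ge\inf_{c_2}\int_0^1\theta\min\{1,(c_2\theta-1)^2\}\,du-C\sqrt\delta .$$
The infimum is positive because $\theta$ is not constant on $[0,1]$. This is a contradiction for small $\delta$. ∎

Now fix $K$. With probability tending to one, every score in (2) equals $h_0\mathbf x+\mathbf A\mathbf w$ for some $\mathbf w$ in the linear space
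$$\mathcal S=\{c_1\tilde{\boldsymbol\theta}+c_2\tilde{\mathbf e}+\boldsymbol\xi(f):\ c_1,c_2\in\mathbb R,\ \deg f\le K\}.$$
By Lemma 1, it suffices to prove $\inf_{\mathcal S}d\ge c\Delta(K)-o_P(1)$.

Consider the joint law under $\pi$ of the position and the entries of the $K+3$ vectors $\tilde{\boldsymbol\theta},\tilde{\mathbf e},\boldsymbol\xi(1),\dots,\boldsymbol\xi(z^K)$. By Lemmas 2 and 3 and the Cramér–Wold device, it converges weakly in probability. Every subsequence has a further subsequence along which it converges almost surely. Fix such a realization and any sequence of coefficient vectors. After passing to a subsequence, there are two cases.

*The coefficients converge to some $(c_1,c_2,f)$.* Then $d(\mathbf w)\to\mathbb E\min\{1,(w-\operatorname{sgn}u)^2\}$. Given $u$, the variable $w-\operatorname{sgn}u$ is Gaussian, with variance at least $\rho_u(f^2)$ and mean
$$c_1\theta(u)+\operatorname{sgn}(u)\big(\bar w(u)+c_2\theta(u)-1\big).$$
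At one of the points $\pm u$, this mean has modulus at least $|\bar w+c_2\theta-1|$. By the Paley–Zygmund inequality, every Gaussian variable $G$ satisfies $\mathbb E\min\{1,G^2\}\ge c\min\{1,\mathbb EG^2\}$. So the limit is at least $c\mathcal D$, and Lemma 5 applies.

*The coefficients tend to infinity, and their direction converges to some $(c_1,c_2,f)\ne0$.* Then $\liminf d(\mathbf w)$ is at least the probability that the limit variable of this direction is nonzero. If $f\ne0$, this probability is one, since $\rho_u(f^2)>0$ by (12). If $f=0$, the variable is $(c_1+c_2\operatorname{sgn}u)\theta(u)$, and the probability is at least $1/2$.

Since $\Delta(K)\le1$, both cases give $\liminf d(\mathbf w)\ge c\Delta(K)$, with $c$ independent of $K$. ∎

### 5.6 Proof of Theorem 3

The formulas for $\bar w$ and $\sigma^2$ in Lemma 2, with $\psi=\mathcal Cf$, make sense for all $f$ analytic near $I$ and real on $I$. They give
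$$\sigma^2(u)\le(1+2\mu^2)\rho_u(f^2)+2\Gamma_u(\psi),\qquad\Gamma_u(\psi):=\sum_{k\ge1}\|\theta(t_k)[\psi(T)\Omega]_k\|^2\le\rho_u(\psi^2).$$

*Step 1: a filter at one scale.* Let $0<\eta\le\eta_0$. By symmetry of $\rho_u$, we can write $m_u(i\eta)=ig_u$ and $M_k(i\eta)=iG_k$, with $g_u,G_k>0$. By Lemma 4 and (5),
$$G_1\asymp\eta^{-\beta},\qquad1/g_u=\eta+(Sg)_u,\qquad(Sg)_u\asymp\theta(u)\eta^{-\beta}.$$
Hence $g_u\le C\eta^\beta/\theta(u)$ and $G_2\le C\eta^\beta$. Define
$$k_\eta(\lambda)=\frac\eta{\lambda^2+\eta^2},\qquad f_\eta=-\frac{aG_2}\mu\,k_\eta .$$
Then $\rho_u(k_\eta)=g_u$. The ratio $M_1/M_2$ equals $G_1/G_2$ at both poles $\pm i\eta$. Evaluating (8) by the residues outside the contour gives $\mathcal Cf_\eta=aG_1k_\eta$.

For the filter $f_\eta$, we thus have $\bar w=a(\theta G_1-G_2)g$. By (5),
$$|\bar w(u)-1|=\big|a'\theta(u)^2G_2-aG_2-\eta\big|\,g_u\le C\eta^{2\beta}/\theta(u). \tag{14}$$
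For $\eta\le\eta'\le\eta_0$, the bound $k_{\eta'}\le1/\eta'$ gives
$$\rho_u(f_\eta f_{\eta'})\le C\eta^{2\beta}(\eta')^{\beta-1}/\theta(u). \tag{15}$$

To bound $\Gamma_u$, let $\mathsf B$ be the positivity-preserving operator $\phi\mapsto g^2\,S\phi$. By (6),
$$\Gamma_u(k_\eta)\le\sum_{k\ge1}\big(\mathsf B^k(g^2\theta^2)\big)_u .$$
For $|u|\ge\eta^{-2\beta}$ we have $g_u\ge c/\eta$. The integral of $\theta$ over this set is of order $\eta^{1-\beta}$. So $\eta\int\theta g^2\ge c\eta^{-\beta}$, and hence $\eta S(g^2)\ge c\,Sg$. The function $\phi=\mathsf Bg=g-\eta g^2$ therefore satisfies
$$\mathsf B\phi=\phi-\eta\,\mathsf B(g^2)\le(1-c)\phi .$$
Also $S(g^2\theta^2)\le C\eta^{2\beta}\theta\le C\eta^{3\beta}Sg$, so $\mathsf B(g^2\theta^2)\le C\eta^{3\beta}\phi$. Summing the geometric series and using $\phi\le g$,
$$\Gamma_u(\mathcal Cf_\eta)\le CG_1^2\eta^{3\beta}g_u\le C\eta^{2\beta}/\theta(u). \tag{16}$$

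*Step 2: choice of scales.* If $\alpha<2$, take $f=f_\eta$ with $\eta=C_1(\log K)/K$, where $C_1$ is a large constant. Then (15) gives $\rho_u(f^2)\le C\eta^{3\beta-1}/\theta(u)$.

If $\alpha=2$, let $f$ be the average of $f_\eta$ over all powers of two $\eta\in[K^{-1/2},K^{-1/4}]$. There are order $\log K$ of them. Here $\beta=1/3$, so the right side of (15) is $C(\eta/\eta')^{2/3}/\theta(u)$. Summing over pairs gives $\rho_u(f^2)\le C/(\theta(u)\log K)$.

Put $\epsilon=1/\Lambda(K/\log K)$. In both cases, (14)–(16) and convexity of $\Gamma_u$ give
$$\sigma^2(u)\le C\epsilon/\theta(u),\qquad|\bar w(u)-1|\le C\delta/\theta(u), \tag{17}$$
where $\delta$ is the largest value of $\eta^{2\beta}$ used. For large $K$, it satisfies $K^{-2}\le\delta\le\epsilon K^{-c}$.

*Step 3: polynomial approximation.* Let $\eta$ be the smallest scale used. Then $f$ is analytic and bounded by $C/\eta$ on $|\operatorname{Im}z|\le\eta/2$. So its $k$th Chebyshev coefficient on $I$ is at most $C\eta^{-1}e^{-c\eta k}$ in modulus. Truncate the expansion at degree $K-4$. The error is at most $C\eta^{-2}e^{-c\eta K}$ on and inside a Bernstein ellipse at distance at least $c\eta^2$ from $I$.

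By (7) and (8), truncation changes both $f$ and $\mathcal Cf$ on $I$ by at most $C\eta^{-8}e^{-c\eta K}$. This is at most $K^{-2}$ when $C_1$ and $K$ are large. Hence (17) also holds for the truncated polynomial, which we now call $f$.

*Step 4: the classification error.* By Lemmas 1(a) and 3 and the weak continuity of $R(2\mu,\cdot)$, the error of (3) converges in probability to the error of the score
$$Z+\ell\sum_{k\le D}(w_k-Y_k).$$
Here, given $(Y,X,D,Y_1,\dots,Y_D)$, we draw independent $U_k\ge0$ with density $2\theta/\vartheta$, and then independent $w_k\sim\mathcal N(Y_k\bar w(U_k),\sigma^2(U_k))$.

This score disagrees with $Z$ in sign only if the total noise or the total bias is at least $|Z|/(2|\ell|)$ in modulus. Put $\kappa=1-1/\alpha\le1/2$. For every $t>0$,
$$\mathbb E\min\{1,t/\theta(U_1)\}\le C\int\min\{\theta,t\}\le Ct^\kappa .$$
Apply Chebyshev's inequality to the noise given the $U_k$. Then use (17) and the subadditivity of $\min\{1,\cdot\}$ for both noise and bias. Given $D$ and $Z$, the probability of disagreement is at most
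$$CD\,(\epsilon/Z^2)^\kappa+\min\{1,\ CD\,(\delta/|Z|)^\kappa\}.$$

Given $D\ge1$, the variable $YZ$ has mean at least $cD$ and variance at most $CD$. So, for $0<r\le1$,
$$\mathbb E\big[\min\{1,|Z|\}\,|Z|^{-r}\mid D\big]\le\mathbb E\big[\min\{1,|Z|^{-r}\}\mid D\big]\le CD^{-r}.$$
Use this in (4) with $r=2\kappa$ and $r=\kappa$. Nodes with $D=0$ contribute nothing, so the excess error is at most
$$C\epsilon^\kappa\,\mathbb E\big[D^{1-2\kappa};D\ge1\big]+\mathbb E\min\{1,C\delta^\kappa D^{1/\alpha}\}.$$

By Def. 2, $\mathbb P(D>d)\le Cd^{-1/\alpha}$. Since $1-2\kappa<1/\alpha$, the first expectation is finite. The second term is at most $C\delta^\kappa\log(1/\delta)\le C\epsilon^\kappa$. The excess error is therefore at most $C\epsilon^\kappa=C\Delta(K/\log K)$. ∎
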